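# Compressed Counting with Plain Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

*Compressed Counting (CC)* estimates the entropy of a non-negative vector of length $D$ from a number of projections that does not depend on $D$. Its coefficients are heavy-tailed. We study the cost of replacing them by zeros and ones, so that every projection is a plain counter, when the counters may be chosen adaptively.

For real non-negative data and any fixed additive error $\nu\le1$, we prove that $\Theta(\log^{2/3}D)$ counters are necessary and sufficient. This holds for Shannon entropy and for Rényi entropy of order $1-1/\log D\le\alpha<1$. Two passes attain the bound, and further passes do not improve it. For $D^{-1/2}\le\nu\le1$, the answer is $\Theta(\nu^{-2}+(\nu^{-1}\log D)^{2/3})$, except in a narrow range near $\nu=(\log D)^{-1/2}$, where our bounds differ by a factor $O((\log\log D)^2)$. The exponent $2/3$ requires $\alpha\to1$: every fixed $\alpha\in[1/2,1)$ needs $\Omega(\log D/\log\log D)$ counters.

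## 1 Introduction

A single counter gives the sum of a non-negative data stream. Compressed Counting [2] extends this economy to moments of order close to one, and Li's *optimal power* estimator [1] makes it an accurate method for entropy. However, every update must be multiplied by samples from a skewed stable distribution, a cost discussed in [1, Section 2.3]. This paper determines how far the method can be pushed without such multipliers.

### 1.1 Moments and Entropies of Data Streams

In the *relaxed strict-Turnstile* model, a vector receives additive updates and is non-negative at the time of interest. We denote it by $A\in\mathbb R_{\ge0}^D$ and assume $A\ne0$. Put $F_{(\alpha)}=\sum_iA[i]^\alpha$, $p_i=A[i]/F_{(1)}$ and $\Delta=1-\alpha$. The Tsallis and Rényi entropies are

$$T_\alpha=\frac{\sum_ip_i^\alpha-1}{\Delta},\qquad H_\alpha=\frac1\Delta\log(1+\Delta T_\alpha).$$

Formulas at $\Delta=0$ are read as limits, so $T_1=H_1$ is Shannon entropy.

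Logarithms are natural, and $L=\log D$. We assume throughout that $D$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.2 Projections and Counters

A *projection* is a number $\langle f,A\rangle=\sum_if(i)A[i]$. It is *$Q$-bounded* if its coefficients are integers of absolute value at most $Q$. It is a *counter* if its coefficients lie in $\{0,1\}$.

An algorithm works in passes. The projections in a pass may depend, in any measurable way, on random coins and on earlier answers. The algorithm has *accuracy* $\nu$ if, for every $A$, its output satisfies $|\hat H-H_\alpha|\le\nu$ with probability at least $2/3$. Its cost $k$ is the largest total number of projections it uses. We do not charge for randomness, computation or the precision of an answer.

### 1.3 Our Contributions

**Theorem 1.** *Let $0\le\Delta\le1/L$ and $D^{-1/2}\le\nu\le1$. Let $k^*$ be the least number of counters that gives accuracy $\nu$ for $H_\alpha$, with any number of passes. For an absolute constant $c_0>0$,*

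$$k^*=\begin{cases}\Theta\big((L/\nu)^{2/3}\big)&\text{if }\ \nu^{-2}\le c_0L/\log^3L,\\[2pt]\Theta(\nu^{-2})&\text{if }\ \nu^{-2}\ge L\log L.\end{cases}$$

*In the remaining range, $cL/\log L\le k^*\le CL\log L$. All the upper bounds use two passes.*

The lower bounds also hold for much larger coefficients.

**Theorem 2.** *Let $1/2\le\alpha\le1$, $D^{-1/2}\le\nu\le1$, $Q\ge1$ and $L_Q=L/\log(QL)$. Suppose an algorithm has accuracy $\nu$ on real non-negative data and uses $k$ projections, all $Q$-bounded.*

*(a) If $\Delta\le1/L$, then $k\ge c\min\{(L/\nu)^{2/3},L_Q\}$.*

*(b) For every such $\alpha$, $k\ge c\min\{\Delta L/\log L,\ L_Q\}$.*

*(c) If the algorithm uses one pass, then $k\ge cL_Q$.*

*(d) Even with arbitrary real coefficients, $k\ge c\nu^{-2}$.*

**Corollary 3.** *Fix $\nu\in(0,1]$ and let $2\le Q\le D$. With any number of passes, the optimal number of $Q$-bounded projections for Shannon entropy is*

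$$\Theta_\nu\big(\min\{L^{2/3},\,L/\log Q\}\big).$$

### 1.4 The Significance of the Results

At fixed accuracy, coefficients as large as $\exp(L^{1/3})$ save only a constant factor over zeros and ones. A cost independent of $D$, as in CC, needs coefficients of size $D^{\Omega(1)}$, however many passes are made. At high accuracy the conclusion is reversed: two passes with plain counters are within a constant factor of every method based on linear projections.

Counters are the weighings of the coin-weighing problem [6]. Entropy has been studied with other queries. Given samples and point probabilities, $\Theta(L^2)$ queries are needed at fixed accuracy [7, 8]. For one-pass integer sketches of signed vectors, [9] proves lower bounds for $\ell_p$ norms, which do not grow with $D$ when $p\in[1,2]$. For entropy from adaptive counters, we know of no earlier lower bound that grows with $D$, and no upper bound of the form $L^{1-\Omega(1)}$.

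Several ideas are borrowed.

- The exponent $2/3$ reflects Novak's theorem [10] that adaptive Monte Carlo methods integrate monotone functions with error $n^{-3/2}$. Our task is to relate counters to noisy evaluations of such a function, in both directions.
- Writing moments as integrals of bounded transforms follows Cohen [11] and Wang [12].
- Our bias correction is the multilevel method [13, 14], which was also used for norm estimation in [15].
- Lemma 4 is in the spirit of outlier removal [16].

Section 2 reviews CC. Section 3 presents the two-pass estimator, and Section 4 proves the lower bounds.

## 2 Review of Compressed Counting

CC stores $x_j=\sum_ir_{ij}A[i]$ for $j\le k$, where the $r_{ij}$ are i.i.d. maximally skewed $\alpha$-stable variables. The estimator of [1] is a power mean of the $|x_j|$, with the exponent chosen to minimize the asymptotic variance. A later closed-form choice [3] has relative variance asymptotic to $\Delta^2(3-2\Delta)/k$ for $\alpha<1$. This gives accuracy $\nu$ with $O(\nu^{-2})$ projections. The orders prescribed in [5] for approximating Shannon entropy satisfy $|\Delta|\le1/L$.

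Clifford and Cosma [4] work directly at $\alpha=1$. Their coefficients satisfy $\mathbf Ee^{sr}=s^s$ for $s>0$ and $\Pr(|r|>y)=O(1/y)$. Hence $\exp(x_j/F_{(1)})$ has mean $e^{-H_1}$ and relative variance 3. The negative logarithm of an average of $O(\nu^{-2})$ such terms is within $\nu/2$ of $H_1$ with probability $0.9$.

This yields a simple sketch with bounded coefficients. Round each coefficient to a multiple of $\nu/2$, which changes the estimate by at most $\nu/2$. With probability $0.9$, all the resulting integers are $D^{O(1)}$. Give each of their base-$Q$ digits its own projection. For $2\le Q\le D$, the cost is $O(\nu^{-2}L/\log Q)$. Together with Theorems 1 and 2(a), this proves Corollary 3.

## 3 The Two-Pass Estimator

In this section $0\le\Delta\le1/L$. One counter gives $F_{(1)}$, so we work with $p$. For the analysis only, order the entries as $p_1\ge p_2\ge\cdots$, with $p_i=0$ for $i>D$. A *counter of rate $r$*, written $X(r)$, includes each item independently with probability $r$.

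### 3.1 Entropy as an Integral of a Monotone Function

For a non-negative vector $q$, define

$$\psi_q(t)=e^{-t}\sum_i\big(1-e^{-e^tq_i}\big),\qquad d_q(t)=e^{-t}\sum_i\min\{(e^tq_i)^2,(e^tq_i)^{1/2}\}.$$

Write $\psi=\psi_p$ and $d=d_p$, and let $\psi_1$ correspond to the vector $(1)$. The identity $\int_0^\infty(1-e^{-\lambda u})\lambda^{-1-\alpha}d\lambda=\Gamma(\Delta)u^\alpha/\alpha$ gives

$$T_\alpha=\kappa\int_{-\infty}^\infty e^{\Delta t}\big(\psi(t)-\psi_1(t)\big)\,dt,\qquad\kappa=\frac{\alpha}{\Gamma(1+\Delta)}.\tag{1}$$

The case $\Delta=0$ follows by dominated convergence, since $0\le\psi-\psi_1\le\min\{e^t,De^{-t}\}$.

Item $i$ contributes at most $p_i\exp(-|t-\log(1/p_i)|/2)$ to $d(t)$, and exactly $3p_i$ to its integral. Also, $0\le1-e^{-y}-ye^{-y}\le\min\{y^2,1\}$ for $y\ge0$. Therefore

$$0\le-\psi'(t)\le d(t),\qquad\int d(t)\,dt=3.\tag{2}$$

### 3.2 Two Building Blocks

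The first block evaluates $\psi$, given an upper bound on $d$.

**Lemma 1.** *Given $t$ and $M\ge2e^{-t}$, one pass with $O(1)$ counters in expectation produces a number $\hat\psi(t)$. If $M\ge d(t)$, then*

$$0\le\mathbf E\hat\psi(t)-\psi(t)\le e^{-t},\qquad\operatorname{Var}\hat\psi(t)\le CM\,d(t).$$

**Proof:** See Appendix A. □

The second block supplies such upper bounds. For a *spacing* $u\ge1$ and $-1\le J\le L/u$, let band $J$ consist of the ranks $e^{Ju}<i\le e^{(J+1)u}$. Let $m_J$ be its mass under $p$. Masses and their estimates are zero for other $J$. Since the ranks in $(i/2,i]$ lie in two consecutive bands,

$$p_i\le2(m_{J-1}+m_J)/i\qquad\text{for $i$ in band $J$}.\tag{3}$$

**Lemma 2.** *For $u,\rho\ge1$, one pass with $O(\rho(1+L/u))$ counters produces numbers $\hat m_J\ge0$ such that*

$$\Pr(\hat m_J<m_J)\le e^{-\rho}\ \text{ for each }J,\qquad\sum_J\mathbf E\hat m_J\le C.$$

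**Proof:** See Appendix B. □

### 3.3 The Algorithm

Let $K$ be an integer budget. We use one of two settings:

- **(I)** $L^{2/3}\le K\le L/\log L$, with $w=2L/K$ and $W=w\log L$.
- **(II)** $L\log L\le K\le D$, with $w=W=2L/\lfloor2L\rfloor$.

Put $t_0=\frac12\log K$ and $t_1=t_0+2L$. Divide $[t_0,t_1]$ into *cells* of length $w$, indexed by $j$.

**First pass.**

1. Hash the items independently and uniformly into $K$ counters. Let $q$ be the vector of their masses.

2. Apply Lemma 2 with spacing $W$ and $\rho=2\log L$. Put $\hat p_i=2(\hat m_{J-1}+\hat m_J)/i$ on band $J$. Let $M_j$ be the maximum of $d_{\hat p}(t)+2e^{-t}$ on cell $j$.

3. In setting (II), put $G_j=0$. In setting (I), apply Lemma 2 with spacing $2^aw$ and $\rho=4(a+1)$, for each $0\le a\le\lceil\log_2K\rceil$. Call the estimates $\hat m^{(a)}$. For the bands of spacing $w$, put
$$\tilde m_J=\frac1K+\sum_a4^{-a}\hat m^{(a)}_{\lfloor J/2^a\rfloor},\qquad G_j=\sum_{J\in\mathcal N_j}\tilde m_J.$$
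Here $\mathcal N_j$ contains the bands for which $[Jw,(J+1)w]$ is within distance $2w$ of cell $j$.

**Second pass.** Split cell $j$ into

$$k_j=\Big\lceil K\Big(\frac wL+\frac wWM_j+G_j\Big)\Big\rceil$$

equal intervals. In each interval $I$, independently choose a uniform point $t_I$, and apply Lemma 1 with $M=M_j$. Compute

$$\hat T=\kappa\left[\int_{-\infty}^{t_0}e^{\Delta t}(\psi_q-\psi_1)\,dt+\sum_I|I|e^{\Delta t_I}\hat\psi(t_I)-\int_{t_0}^\infty e^{\Delta t}\psi_1\,dt\right].$$

Output $\hat H=\Delta^{-1}\log(1+\Delta\max\{\hat T,0\})$. Abort if more than $CK$ counters are requested.

**Lemma 3.** *With probability at least $2/3$, the error $|\hat H-H_\alpha|$ is at most $CLK^{-3/2}$ in setting (I), and at most $CK^{-1/2}$ in setting (II).*

**Proof:** See Appendix C. □

**Proof of Theorem 1.** If $\nu^{-2}\le c_0L/\log^3L$, use setting (I) with $K=\lceil C(L/\nu)^{2/3}\rceil$. This is allowed when $c_0$ is small enough. Otherwise use setting (II) with $K=\lceil C\max\{\nu^{-2},L\log L\}\rceil$, or read all the entries if this exceeds $D$. The lower bounds are Theorem 2(a) and (d) with $Q=1$. □

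## 4 Lower Bounds

The hard data consist of blocks at widely separated scales, each hiding one bit. We show that $k$ bounded projections, even when chosen adaptively, can expose only $2k$ of these bits.

At least one projection is always needed. By padding and adjusting constants, we may assume $k\ge2$. For parts (a)–(c), we may also assume $k\le cL_Q$. Set

$$N=100k,\qquad\log B=\frac{L}{15N},\qquad n_z=B^{5z-3}\quad(1\le z\le N).$$

For small enough $c$, we have $N\le L$ and $B\ge(QL)^{50}$.

### 4.1 Most Scales Are Regular

Let $\mu$ be the uniform probability measure on $\{1,\dots,D\}$. A linear space $V$ of functions is *$n$-regular* if there is an exceptional set $E$ such that

$$\mu(E)\le\frac1{nB^3},\qquad\max_{E^c}f^2\le\frac nB\int_{E^c}f^2\,d\mu\quad\text{for all }f\in V.\tag{4}$$

Every subspace of an $n$-regular space is $n$-regular.

**Lemma 4.** *The real span of $k$ integer-valued functions bounded by $Q$ is $n_z$-regular for all but at most $2k$ values of $z$.*

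**Proof:** See Appendix D. □

### 4.2 A Regular Scale Hides Its Bit

Let $\eta=L^{-3}$ and $s\in\{1,2\}$. The random vector $Z_{n,s}$ is the sum of two independent groups of items, placed at independent uniform coordinates:

- a Poisson$(n)$ number of *coarse* items, with weights $(1+\eta g)/n$, where the $g$ are independent standard normals;
- a Poisson$(nB^s)$ number of *fine* items, each of weight $1/(nB^s)$.

**Lemma 5.** *Let $n=n_z$. Consider a deterministic adaptive procedure that makes at most $k$ projections, whose span is $n$-regular for every sequence of answers. The laws of its transcript on $Z_{n,1}$ and on $Z_{n,2}$ are within total variation distance $L^{-2}$.*

**Proof:** See Appendix E. □

### 4.3 Proof of Theorem 2

Part (d) is proved in Appendix F. For the other parts, given $s\in\{1,2\}^N$, take independent blocks and put

$$A=\sum_{z=1}^N\gamma_zZ_{n_z,s_z},\qquad\gamma_z=n_z^{-\Delta/\alpha},\qquad\gamma=2\sum_z\gamma_z.$$

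**The entropy of the data.** The following events hold with probability $1-o(1)$, uniformly in $s$. Every Poisson count is within a factor $1\pm B^{-1/2}$ of its mean, by Chebyshev's inequality. Every normal satisfies $|g|\le L$. No two items collide, because there are at most $B^{5N}=D^{1/3}$ items. In particular $A\ge0$. Outside these events we still run the algorithm, extended arbitrarily to all sequences of answers.

Write $H_\alpha=\Delta^{-1}\log\mathbf E_pe^{\Delta\ell}$, where $\ell=\log(1/p_i)\in[0,CL]$. A group in block $z$ with mean size $m$ has mass $(1+O(L^{-2}))\gamma_z/\gamma$. Its items have $\ell=\log(\gamma m/\gamma_z)+O(L^{-2})$.

Changing probabilities by factors $1\pm\delta$ changes $\mathbf Ee^{\Delta\ell}$ by at most $\delta\,\mathbf E(e^{\Delta\ell}-1)\le C\delta\Delta L\,\mathbf Ee^{\Delta\ell}$. Hence

$$H_\alpha=H^*(s)+O(1/L),\qquad H^*(s)=\frac1\Delta\log\Big(\gamma^{-\alpha}\sum_z(1+B^{\Delta s_z})\Big).\tag{5}$$

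**Changing one bit.** Fix the coins. Let $\mathcal T_z$ be the set of transcripts whose projections span an $n_z$-regular space. Condition on all blocks other than $z$, and stop the algorithm just before a projection would destroy $n_z$-regularity. Lemma 5 applies to this procedure, and transcripts in $\mathcal T_z$ are never stopped. Consequently,

$$\text{changing $s_z$ changes the probability of any subset of $\mathcal T_z$ by at most $L^{-2}$.}\tag{6}$$

**Part (a).** Choose $s$ uniformly, and fix coins for which the success probability is at least $2/3-o(1)$. Let $\pi$ be the joint law of $s$ and the transcript.

Let $P_z$ be the Markov kernel that resamples $s_z$ uniformly if the transcript lies in $\mathcal T_z$, and does nothing otherwise. By (6), $P_z\pi$ is within $L^{-2}$ of $\pi$. Markov kernels contract total variation, so $\pi'=P_1\cdots P_N\pi$ is within $1/L$ of $\pi$.

Under $\pi'$, condition on the transcript and on the bits at irregular scales. By Lemma 4, at least $N/2$ bits remain independent and uniform. Their sum takes any given value with probability at most $2/\sqrt N$.

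The value $H^*(s)$ depends only on $\sum_zs_z$. Raising this sum by one raises $H^*$ by at least

$$\frac{B^{2\Delta}-B^\Delta}{2\Delta NB^{2\Delta}}\ge\frac{\log B}{4N},$$

where we used $\Delta\log B\le1$. By (5), the success probability is at most

$$\frac2{\sqrt N}\left(1+\frac{8N(\nu+C/L)}{\log B}\right)+o(1)\le\frac15+\frac{240N^{3/2}\nu}{L}+o(1).$$

Therefore $N\ge c(L/\nu)^{2/3}$.

**Part (b).** Suppose also that $k\le c\Delta L/\log L$, so that $B^\Delta\ge L^2$. Start from $s=(1,\dots,1)$. By Lemma 4, some $z$ is irregular with probability at most $1/50$, taken over the data and the coins.

Changing this $s_z$ to 2 moves the law of the output by at most $1/50+L^{-2}$, by (6). It raises $H^*$ by at least $\log(1+(B^\Delta-1)/(2N))>3$. The algorithm cannot have accuracy $\nu\le1$ on both inputs.

**Part (c).** In one pass, the projections depend only on the coins. Some $z$ is therefore irregular with probability at most $1/50$. Use the single block $Z_{n_z,s}$ as the data. By Lemma 5, the two output laws are within $1/50+L^{-2}$. The calculation leading to (5) shows that, up to $O(1/L)$, the two entropies differ by

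$$\frac1\Delta\log\frac{1+B^{2\Delta}}{1+B^\Delta}\ge\frac12\log B>3.$$

This is again a contradiction. □

## 5 Conclusions

For real non-negative data and fixed accuracy, replacing the stable coefficients of CC by adaptive counters raises the cost of Shannon entropy from a constant to $\Theta(\log^{2/3}D)$. When $\nu^{-2}\ge L\log L$, the replacement costs only a constant factor and a second pass.

Three questions remain. Our bounds do not match for $c_0L/\log^3L<\nu^{-2}<L\log L$. We have not determined the optimal cost for $\Delta>1/L$. Finally, our hard instances have real entries, and we have not extended the lower bounds to bounded integer data.

## A Proof of Lemma 1

Put $r=e^{-t}/M\le1/2$. From $m$ independent counters of rate $r$, define

$$\hat\psi_m=-M\log\Big(\frac1m\sum_{j=1}^me^{-e^tX_j(r)}\Big).$$

Choose $a\ge0$ with probability $\pi_a=\frac23\,3^{-a}$, and let $m=32\cdot2^a$. Take $2m$ counters. Form $\hat\psi_{2m}$ from all of them, and $\hat\psi_m',\hat\psi_m''$ from the two halves. With an independent $\hat\psi_{32}$, output

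$$\hat\psi(t)=\hat\psi_{32}+\pi_a^{-1}\Big(\hat\psi_{2m}-\tfrac12\hat\psi_m'-\tfrac12\hat\psi_m''\Big).$$

The expected number of counters is $O(\sum_a(2/3)^a)=O(1)$.

**The target.** Assume $\theta=d(t)/M\le1$. Put $y_i=e^tp_i$ and $u_i=1-e^{-y_i}$. Then

$$r\sum_iu_i^2\le r\sum_i\min\{y_i^2,\sqrt{y_i}\}=\theta.$$

Let $\tilde\psi=-M\log\mathbf Ee^{-e^tX(r)}=-M\sum_i\log(1-ru_i)$. Since $\psi(t)=Mr\sum_iu_i$,

$$0\le\tilde\psi-\psi(t)\le Mr^2\sum_iu_i^2\le e^{-t}.$$

**Moments.** Let $\xi_i$ be the inclusion indicators, and put

$$U=\frac{e^{-e^tX(r)}}{\mathbf Ee^{-e^tX(r)}}=\prod_i\frac{1-\xi_iu_i}{1-ru_i}.$$

The factors are independent and lie in $[0,2]$. They have mean one and variance at most $4ru_i^2$. Thus $1\le\mathbf EU^j\le1+C\theta$ for $j=2,3,4$, and the second and fourth central moments of $U$ are at most $C\theta$. The average $\bar U_m$ of $m$ copies satisfies

$$\mathbf E(\bar U_m-1)^2\le C\theta/m,\qquad\mathbf E(\bar U_m-1)^4\le C\theta/m^2.$$

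To pass to logarithms, note that

$$-\log U\le\sum_{y_i\le1}(\xi_iy_i-ru_i)+\sum_{y_i>1}\xi_iy_i.$$

The first sum has second moment at most $2\theta$. The square root of the second sum has mean at most $\theta$. Hence $\Pr(-\log U>z)\le C\theta/\sqrt z$ for $z\ge1$.

Put $\Lambda_m=\log\bar U_m$. If $\Lambda_m<-z$, at least half of the copies are below $2e^{-z}$. For $z$ above an absolute constant $z_0$, this gives

$$\Pr(\Lambda_m<-z)\le2^m(C\theta/\sqrt z)^{m/2}\le\theta z^{-m/6}.$$

When $\Lambda_m\ge-z_0$, we have $|\Lambda_m|\le C|\bar U_m-1|$. Therefore, for $m\ge32$,

$$\mathbf E\Lambda_m^2\le C\theta/m,\qquad\mathbf E\Lambda_m^4\le C\theta/m^2.$$

**Conclusion.** We have $\hat\psi_m=\tilde\psi-M\Lambda_m$. The bracket in the output equals $-M\log\cosh((\Lambda_m'-\Lambda_m'')/2)$, so its second moment is at most $CM^2\theta4^{-a}$. The expectation of the output telescopes to $\lim_m\mathbf E\hat\psi_m=\tilde\psi$. Its variance is at most $CM^2\theta\sum_a(3/4)^a\le CMd(t)$. □

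## B Proof of Lemma 2

Put $\hat m_{-1}=1$. For $J\ge0$, let $b_J=\lfloor e^{Ju}\rfloor$ and $r_J=1/(2b_J)$. From two independent counters, form

$$Y=X(r_J)/r_J-X(r_{J+1})/r_{J+1}=Y_0+Y_+-Y_-.$$

Here $Y_+$ is the contribution of the ranks $i\le b_J$ to the first term, and $Y_-$ is the contribution of the ranks $i\le b_{J+1}$ to the second. The three parts are independent, and $\mathbf EY_0=m_J$. Each counter misses all of these leading ranks with probability between $1/2$ and $2/3$.

**A lower bound on $|Y|$.** The summands of $Y_0$ are bounded in absolute value by

$$h=\max\{p_{b_J}/r_J,\ p_{b_{J+1}}/r_{J+1}\}.$$

Suppose $h\le m_J$, and let $\sigma^2=\operatorname{Var}Y_0$. Then

$$\mathbf EY_0^4\le C(m_J^4+\sigma^4+\sigma^2h^2)\le C(\mathbf EY_0^2)^2.$$

The Paley–Zygmund inequality gives $\Pr(|Y_0|\ge m_J/2)\ge c$. Independently, $Y_+=Y_-=0$ with probability at least $1/4$.

Suppose instead that $h>m_J$. Then one of $Y_+,Y_-$ is zero with probability at least $1/2$ and is at least $h$ with probability at least $1/3$. Given the other two parts, one of these two events forces $|Y|\ge m_J/2$.

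In both cases, $\Pr(|Y|\ge m_J/2)\ge2\theta_0$ for an absolute constant $\theta_0>0$.

**An upper bound on $|Y|$.** Let $e_J=\sum_Ie^{-|I-J|/2}m_I$, so that $\sum_Je_J\le C$. By (3),

$$b_J\sum_{i>b_J}p_i^2\le C\sum_{I\ge J}e^{-(I-J)}(m_{I-1}+m_I)^2\le Ce_J^2.$$

The same bound holds with $J+1$ in place of $J$, so $\mathbf EY_0^2\le Ce_J^2$. By subadditivity of the square root and the Cauchy–Schwarz inequality,

$$\mathbf E\sqrt{Y_+}\le\sqrt{r_J}\sum_{i\le b_J}\sqrt{p_i}\le\sum_{I<J}\sqrt{m_Ib_{I+1}/b_J}\le C\sqrt{e_J}.$$

The same holds for $Y_-$. Hence $\Pr(|Y|>ye_J)\le C/\sqrt y$.

**The estimate.** Take $n=\lceil C\rho\rceil$ copies of $Y$, with $C$ so large that $j=\lceil\theta_0n\rceil\ge3$. Let $\hat m_J$ be twice the $j$th largest absolute value. A Chernoff bound gives $\Pr(\hat m_J<m_J)\le e^{-\rho}$. Moreover,

$$\Pr(\hat m_J>2ye_J)\le\binom nj(C/\sqrt y)^j\le(C'/\sqrt y)^j.$$

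Integrating gives $\mathbf E\hat m_J\le Ce_J$. □

## C Proof of Lemma 3

**The number of counters.** Steps 1 and 2 use $O(K)$ counters in both settings. Step 3 uses $O(\sum_a(a+1)(1+K2^{-a}))=O(K)$.

In step 2, put $a_J=2(\hat m_{J-1}+\hat m_J)$. Summing $i^{-1/2}$ over $i\le e^ta_J$ and $i^{-2}$ over $i>e^ta_J$ shows that a band with $a_J>0$ contributes at most

$$Ca_J\exp\Big(-\tfrac12\operatorname{dist}\big(t+\log a_J,\,[JW,(J+1)W]\big)\Big)$$

to $d_{\hat p}(t)$. Since $1\le w\le W$, it follows that $\sum_j\mathbf EM_j\le CW/w$.

In step 3, each estimate $\hat m^{(a)}$ enters at most $2^a$ of the numbers $\tilde m_J$. Each band belongs to $O(1)$ of the sets $\mathcal N_j$. Hence $\sum_j\mathbf EG_j\le C$.

Therefore $\sum_j\mathbf Ek_j\le CK$. With a large enough constant in the abort rule, the algorithm aborts with probability at most $0.1$.

**The two ends of the integral.** Put $u_i=1-e^{-e^tp_i}$. Within a hash bucket,

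$$0\le\sum_iu_i-\Big(1-\prod_i(1-u_i)\Big)\le\sum_{i<i'}u_iu_{i'}.$$

Thus $\psi\ge\psi_q$ and $\mathbf E(\psi-\psi_q)\le e^t/K$. As $e^{\Delta t}\le e^3$ for $t\le t_1$, the expected error in (1) from $t\le t_0$ is at most $CK^{-1/2}$. The omitted integral over $t>t_1$ is at most $C/D$, because $\psi(t)\le De^{-t}$.

**The middle of the integral.** Let $\mathcal V$ be the event that $\hat m_J\ge m_J$ for every band in step 2. It has probability $1-O(1/L)$. On $\mathcal V$, inequality (3) gives $p\le\hat p$, so $M_j\ge d$ on cell $j$.

Condition on a first pass in $\mathcal V$, and let $\delta_j$ be the integral of $d$ over cell $j$. The biases in Lemma 1 contribute an error of expected size at most $C\int_{t_0}^\infty e^{-t}dt=CK^{-1/2}$.

The remaining error has mean zero. By (2), the function $e^{\Delta t}\psi(t)$ has total variation at most $C(\delta_j+\Delta w)$ on cell $j$. The variance is therefore at most

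$$C\sum_j\left[\frac w{k_j}M_j\delta_j+\frac{w^2}{k_j^2}(\delta_j+\Delta w)^2\right]\le\frac{CW}K+\frac{CLw}{K^2}+Cw^2\sum_j\frac{\delta_j^2}{k_j^2}.\tag{7}$$

Here we used $k_j\ge KwM_j/W$, $k_j\ge Kw/L$, $\Delta\le1/L$ and $\sum_j\delta_j\le3$.

In setting (II), $\delta_j\le wM_j\le2k_j/K$. Hence (7) is at most $C/K$.

In setting (I), we have $w\ge2\log L$. Every item satisfies $\log(1/p_i)\ge\log i$. The items with $\log(1/p_i)>\log i+w$ have total mass at most $(1+L)e^{-w}$. For any other item outside the bands of $\mathcal N_j$, the point $\log(1/p_i)$ is at distance at least $w$ from cell $j$. These items contribute at most $2e^{-w/2}$ to $\delta_j$ in total. Consequently,

$$\delta_j\le3\sum_{J\in\mathcal N_j}m_J+C/K.$$

By Lemma 2, $\Pr(m_J>4^a\tilde m_J)\le e^{-4(a+1)}$ for each $a$ used in step 3. Also $m_J/\tilde m_J\le K$ always. Since $16<e^4$, we get $\mathbf E(m_J/\tilde m_J)^2\le C$.

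Now $|\mathcal N_j|=O(1)$ and $k_j\ge\max\{1,KG_j\}$, so $\mathbf E(\delta_j/k_j)^2\le C/K^2$. The expectation of (7) is thus at most

$$C\left(\frac{L\log L}{K^2}+\frac{L^2}{K^3}\right)\le\frac{CL^2}{K^3}.$$

In this setting, we also have $K^{-1/2}\le LK^{-3/2}$.

Markov's inequality now gives the claimed bounds for $|\hat T-T_\alpha|$. They carry over to $\hat H$, because $T\mapsto\Delta^{-1}\log(1+\Delta T)$ is 1-Lipschitz on $[0,\infty)$. □

## D Proof of Lemma 4

Let $a(i)\in\mathbb Z^k$ list the values of the $k$ functions at $i$, and put $\Lambda=kQ$.

The *index* of a linearly independent family of integer vectors is the index of the lattice it generates among all the integer points of its span. It equals the greatest common divisor of the maximal minors. For our vectors, it lies in $[1,\Lambda^k]$ by Hadamard's inequality. The empty family has index one.

For $G\subseteq\{1,\dots,D\}$, define

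$$\Psi(G)=\operatorname{rank}a(G)+\log_\Lambda\big(\text{largest index of a basis chosen from }a(G)\big).$$

Then $0\le\Psi(G)\le2k$.

**Claim.** Let $G'\subseteq G$, and let $f$ belong to the span. If $\max_G|f|=1$ and $|f|\le1/(k\Lambda)$ on $G'$, then $\Psi(G')\le\Psi(G)-1$.

Take a basis of largest index in $a(G')$. If $a(G)$ has greater rank, extend this basis within $a(G)$. The index does not decrease, because the old quotient group embeds in the new one. The claim follows in this case.

If the ranks are equal, choose $i\in G$ with $|f(i)|=1$, and expand $a(i)$ in the basis. Since $f$ is a linear function of $a$, some coefficient has absolute value at least $\Lambda$. Exchanging that basis vector for $a(i)$ multiplies the index by at least $\Lambda$. This proves the claim.

Put $\rho_z=B^{-5z}$ and $v_z=\min\{\Psi(G):\mu(G^c)\le\rho_z\}$ for $0\le z\le N$. The sequence $v_z$ is non-decreasing and lies in $[0,2k]$. So $v_z<v_{z-1}+1$ for all but at most $2k$ values of $z$.

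Fix such a $z$, and let $G$ attain $v_z$. Suppose $\max_G|f|=1$, and let $G'=\{i\in G:|f(i)|\le1/(k\Lambda)\}$. By the claim, $\Psi(G')<v_{z-1}$. Hence $\mu(G\setminus G')\ge\rho_{z-1}-\rho_z\ge\rho_{z-1}/2$, and

$$\int_Gf^2\,d\mu\ge\frac{\rho_{z-1}}{2k^4Q^2}\ge\frac{\rho_{z-1}}B=\frac B{n_z}.$$

As $\rho_z=1/(n_zB^3)$, condition (4) holds with $E=G^c$. □

## E Proof of Lemma 5

We compare both transcripts with one produced from independent standard normals.

**Standardizing the answers.** Let $f_j$ be the $j$th projection and $V_j$ the span of $f_1,\dots,f_j$. Choose an exceptional set for each $V_j$ by a fixed rule, and let $E_j$ be the union of the first $j$ of these sets. Then $\mu(E_j)\le k/(nB^3)$. Enlarging the exceptional set in (4) to $E_j$ removes at most a fraction $k/B^4$ of the integral. Hence

$$\max_{E_j^c}f^2\le\frac{2n}B\int_{E_j^c}f^2\,d\mu\qquad(f\in V_j).\tag{8}$$

Maintain a list of functions $h_1,\dots,h_r$. At step $j$, subtract from $f_j$ the linear combination of these functions that is closest to it in $L^2(E_j^c,\mu)$.

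If the residual vanishes on $E_j^c$, call the step *idle*. Provided no item lies in $E_j$, its answer is the corresponding linear combination of the numbers $\langle h_a,Z_{n,s}\rangle$.

Otherwise, normalize the residual in $L^2(E_j^c,\mu)$ and append it as $h_{r+1}$. With $\sigma^2=1+\eta^2$, record

$$y_{r+1}=\frac{\sqrt n}\sigma\Big(\langle h_{r+1},Z_{n,s}\rangle-2\int_{E_j^c}h_{r+1}\,d\mu\Big).\tag{9}$$

Given the past, this number determines the answer.

In the *ideal* experiment, the recorded numbers are independent standard normals, and idle steps are answered by the linear rule. This experiment does not depend on $s$. Its complete records of length $r$ have the standard normal density $\varphi_r$. By Markov's inequality, its record satisfies $|y|\le L^2$ except with probability $L^{-3}$.

It suffices to prove the following statement. At every complete record with $|y|\le L^2$, the real experiment, restricted to runs in which no item meets the final exceptional set, has density at least $(1-CL^{-8})\varphi_r(y)$. Each real transcript is then within $2L^{-3}$ of the ideal one.

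**Removing adaptivity.** Fix such a record $y$. It determines $h=(h_1,\dots,h_r)$ and the final exceptional set $E$. Let $Y$ be the random vector (9) for these *fixed* functions and centerings.

Let $\mathcal G$ be the event that no item lies in $E$ and that

$$\hat\Sigma=\frac1n\sum_{\text{coarse items}}hh^{\mathsf T}\succeq\frac12I,$$

where $h$ is evaluated at the item's coordinate. This event depends only on the numbers and positions of the items.

Given these numbers and positions, each answer is an affine function of the normals $g$, chosen using the earlier answers. On $\mathcal G$, every non-idle step along $y$ has positive conditional variance. The product of the conditional densities is then the density at $y$ of the fixed Gaussian vector $Y$. Averaging over the positions, the real density at $y$ is at least $q(y)$, where $q$ is the density of the measure $\Pr(Y\in\cdot\,,\mathcal G)$.

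**The moment generating function.** The probability that some item lies in $E$ is at most $2k/B$. Condition on there being none. The two groups are then Poisson processes on $E^c$. If $r=0$, nothing remains to prove.

By (8), $|h_a|\le\sqrt{2n/B}$ on $E^c$, and the Gram matrix of the $h_a$ on $E^c$ is within $2k/B^4$ of $I$ in each entry. Likewise, each coordinate of $\mathbf EY$ is at most $3k/B^3$ in absolute value.

For $\zeta\in\mathbb C^r$ with $|\zeta|\le2L^5$, put $v=\zeta\cdot h/(\sigma\sqrt n)$, where the dot product is bilinear. Then $|v|\le|\zeta|\sqrt{2k/B}$ on $E^c$, and $n\int_{E^c}|v|^2d\mu\le2|\zeta|^2$. The exponential formula for Poisson processes gives

$$\log\mathbf Ee^{\zeta\cdot Y}=\zeta\cdot\mathbf EY+n\int_{E^c}\big(e^{v+\eta^2v^2/2}-1-v\big)d\mu+nB^s\int_{E^c}\big(e^{v/B^s}-1-v/B^s\big)d\mu.$$

A second-order Taylor expansion, with $B\ge L^{50}$, yields

$$\log\mathbf Ee^{\zeta\cdot Y}=\tfrac12\zeta\cdot\zeta+O(L^{17}B^{-1/2})=\tfrac12\zeta\cdot\zeta+O(L^{-8}).\tag{10}$$

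Each entry of $\hat\Sigma$ is a Poisson sum with terms at most $2/B$ in absolute value and variance at most $2/B$. Bernstein's inequality, with deviation $1/(4k)$ in each entry, gives

$$\Pr(\mathcal G^c)\le2k^2e^{-cB/k^2}.\tag{11}$$

**Inversion.** With $\zeta=y+\sqrt{-1}\,\theta$, Fourier inversion gives, under the conditioning,

$$q(y)=(2\pi)^{-r}\int_{\mathbb R^r}e^{-\zeta\cdot y}\,\mathbf E\big[e^{\zeta\cdot Y}1_{\mathcal G}\big]\,d\theta.$$

Given the positions, $Y$ has covariance $\eta^2\hat\Sigma/\sigma^2$. Therefore

$$\big|\mathbf E[e^{\zeta\cdot Y}1_{\mathcal G}]\big|\le\mathbf E[e^{y\cdot Y}]\,e^{-|\theta|^2/(8L^6)}\le2e^{|y|^2/2}e^{-|\theta|^2/(8L^6)}.$$

Relative to $\varphi_r(y)$, the region $|\theta|>L^5$ contributes at most $\exp(-L^4/16+O(L\log L))$.

On $|\theta|\le L^5$, drop the indicator. By the Cauchy–Schwarz inequality, (10) and (11), this causes a relative error of at most $\exp(O(L^4)-cB/L^2)$. By (10), the integrand then becomes

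$$e^{-|y|^2/2-|\theta|^2/2}\big(1+O(L^{-8})\big).$$

Thus $q(y)=\varphi_r(y)(1+O(L^{-8}))$. Removing the conditioning multiplies this by a factor of at least $1-2k/B$. □

## F Proof of Theorem 2(d)

Let $n=2(k+n_0)$, where $n_0$ is a large absolute constant. If $n>D$, then $k\ge D/4\ge\nu^{-2}/4$.

Otherwise, let the first $n$ entries of $A$ be independent with density proportional to $\sin^4(\pi u)$ on $[1,2]$, and let the others be zero. Call these $n$ entries $x$. Their joint density is proportional to $e^{-\Phi}$, where $\Phi(x)=-4\sum_i\log|\sin\pi x_i|$.

Reveal the coins and $F_{(1)}$. Add projections until exactly $n/2$ independent linear forms of $x$ have been revealed. By successive conditioning, the law of $x$ given the transcript has density proportional to $e^{-\Phi}$ on an affine section of the cube, of dimension $m=n/2$.

Put $S(x)=\sum_i(x_i-x_i^\alpha)/\Delta$. Its Hessian is at least $I/8$ on the cube. Let $x^*$ minimize $S$ on the section, and put $v=x-x^*$. Then

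$$v\cdot\nabla S(x)\ge|v|^2/8.\tag{12}$$

Let $\xi=v\cdot\nabla\Phi-m$. Integration by parts on each section gives

$$\mathbf E[\xi G]=\mathbf E[v\cdot\nabla G]\tag{13}$$

for Lipschitz $G$, which may depend on the transcript. It also holds for $G=\xi$, since the density vanishes to fourth order at the boundary. As $|v_i|\le1$,

$$\mathbf E\xi^2=m+\mathbf E\sum_iv_i^2\,\partial_i^2\Phi\le Cn.$$

Also $\mathbf E|\nabla\Phi|^2\le Cn$. With probability at least $0.9$, we therefore have $v\cdot\nabla\Phi\ge n/4$ and $|\nabla\Phi|\le C\sqrt n$. These imply $|v|^2\ge cn$.

Given $F_{(1)}$, the entropy is a function of $S$ with derivative $-1/F_{(\alpha)}$, and $F_{(\alpha)}\le2n$. So the transcript determines a number $\hat S$ such that $|S-\hat S|\le2n\nu$ whenever the algorithm succeeds.

Let $G$ be $S-\hat S$ clipped to $[-3n\nu,3n\nu]$. By (12), $v\cdot\nabla G$ is non-negative, and it is at least $cn$ with probability at least $2/3-0.1$. Now (13) gives

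$$cn\le\mathbf E[\xi G]\le3n\nu\sqrt{Cn}.$$

Thus $n\ge c\nu^{-2}$. Since $k\ge1$, we conclude that $k\ge c\nu^{-2}$. □

## References

1. P. Li. Improving compressed counting. *UAI*, 2009. arXiv:1205.2632.
2. P. Li. Compressed counting. *SODA*, 2009. arXiv:0802.2305.
3. P. Li. On practical algorithms for entropy estimation and the improved sample complexity of compressed counting. arXiv:1004.3782.
4. P. Clifford and I. A. Cosma. A simple sketching algorithm for entropy estimation. arXiv:0908.3961.
5. N. J. A. Harvey, J. Nelson and K. Onak. Sketching and streaming entropy via approximation theory. *FOCS*, 2008.
6. P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.* 8, 1963.
7. C. Canonne and R. Rubinfeld. Testing probability distributions underlying aggregated data. *ICALP*, 2014.
8. C. Caferov, B. Kaya, R. O'Donnell and A. C. C. Say. Optimal bounds for estimating entropy with PMF queries. *MFCS*, 2015.
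9. E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu and S. Zhou. Lifting linear sketches: optimal bounds and adversarial robustness. arXiv:2503.19629.
10. E. Novak. Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.* 115, 1992.
11. E. Cohen. HyperLogLog hyperextended: sketches for concave sublinear frequency statistics. *KDD*, 2017.
12. D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.
13. M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.
14. J. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
15. D. P. Woodruff, S. Xie and S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270.
16. J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68, 2004.
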